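# A Short Proof of the Error Bound for Profiled Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zhao, Wang and Wang (2024) introduced the profiled transfer learning (PTL) estimator, and their main theorem bounds its estimation error. We give a short proof of that theorem whose only probabilistic input is the scalar Bernstein inequality. The least squares stage is settled by one normal equation in a subspace of dimension at most $K+3$, where $K$ is the number of sources. In the LASSO stage the penalty absorbs the error of the sample covariance matrix, so restricted strong convexity is not needed. Two of the original assumptions turn out to be unnecessary. We also make explicit two conventions used in the original proof, and show that the statement fails without either.

**KEYWORDS:** Bernstein Inequality; High Dimensional Linear Regression; LASSO; Profiled Transfer Learning

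## 1. INTRODUCTION

When a regression has many covariates and few observations, related datasets can supply some of the missing information. How much they supply depends on how their coefficients are tied to the target coefficient. Li et al. (2022) required the two to be close, while Tripuraneni et al. (2021) placed all coefficients in a common low dimensional subspace. Lin et al. (2024) required only that the target be a linear combination of the sources plus a small residual. Their PTL estimator fits the combination by least squares and then fits the residual by the LASSO (Tibshirani, 1996). Its error bound is Theorem 1 of their paper.

The original proof, which is the only one we know of, has five lemmas. Three are general tools: a Hanson–Wright type inequality, a sample covariance bound, and a restricted strong convexity inequality derived from Loh and Wainwright (2012). The other two treat the two stages of the estimator. Together they split the errors into twelve random terms, which are bounded one at a time.

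Two observations remove most of this work. First, once the source data are fixed, every vector in the least squares stage lies in one subspace of dimension at most $K+3$, provided the noise is counted as an extra coordinate. A single covariance bound on that subspace controls the whole stage. Second, the residual is assumed to have bounded $\ell_1$ norm, and the LASSO error inherits this bound. Replacing the sample covariance matrix by the population one then costs no more than a term already present in the basic LASSO inequality. Restricted strong convexity is therefore neither cited nor reproved, and one inequality yields all three regimes of the rate.

The ingredients have precedents. The net argument is standard (Vershynin, 2018), and our form of the basic inequality follows Bickel et al. (2009). Greenshtein and Ritov (2004) adjoined the response to the covariates and controlled quadratic forms by entrywise errors and $\ell_1$ norms. Van de Geer and Bühlmann (2009) used entrywise errors to transfer compatibility conditions between matrices. For an $s_\delta$-sparse residual that route needs $s_\delta^2\log p/n$ to be small, which is not assumed here. Closest to our second observation are Cai et al. (2011, Theorem 6), whose tuning parameter dominates an $\ell_1$ norm times an entrywise error, and Loh and Wainwright (2012, Theorem 1), who absorb an $\ell_1$ tolerance term by means of a side constraint. Our contribution is to show that these elementary devices give the full PTL bound.

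Section 2 recalls the estimator, Section 3 states the results, and Section 4 concludes. The proof of the error bound occupies Appendices A and B. Appendix C contains two counterexamples.

*Notations.* We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms, and $\|\cdot\|_0$ for the number of nonzero entries. For matrices, $\|\cdot\|_{\rm op}$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry. The sub-Gaussian norm of a variable is $\|U\|_{\psi_2}=\inf\{t>0:E\exp(U^2/t^2)\le2\}$. That of a vector is the supremum over its projections on unit vectors. Finally, $a\wedge b=\min(a,b)$, and $a\lesssim b$ means $a\le Cb$ for a constant $C$ depending only on the constants in the assumptions.

## 2. PROFILED TRANSFER LEARNING

### *2.1. Target and Source Models*

The target sample consists of $n$ i.i.d. observations satisfying
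$$Y_i=X_i^\top\beta+\varepsilon_i .$$
Here $X_i\in\mathbb R^p$ is centered with covariance $\Sigma$, and $\varepsilon_i$ is centered, has variance $\sigma^2$ and is independent of $X_i$. There are $K\ge1$ source regressions, whose data are independent of the target sample. Source $k$ has sample size $n_k$ and coefficient $\beta^{(k)}$, and it supplies an estimator $\hat\beta^{(k)}$.

Let $B$ and $\hat B$ be the $p\times K$ matrices with columns $\beta^{(k)}$ and $\hat\beta^{(k)}$. For $s=(s_{\max},s_\delta)$ and a constant $C_w$, the parameter space $\Theta(s,h)$ consists of the pairs $\theta=(B,\beta)$ with
$$\beta=Bw+\delta,\quad B^\top\Sigma\delta=0,\quad \|w\|\le C_w,\quad \|\delta\|_1\le h,\quad \|\delta\|_0\le s_\delta,\quad \max_k\|\beta^{(k)}\|_0\le s_{\max}.$$

### *2.2. The PTL Estimator*

The first stage computes weights and profiled responses,
$$\hat w\in\arg\min_{x\in\mathbb R^K}\sum_{i=1}^n(Y_i-X_i^\top\hat Bx)^2,\qquad R_i=Y_i-X_i^\top\hat B\hat w .$$
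The second stage, with tuning parameter $\lambda>0$, computes
$$\hat\delta\in\arg\min_{y\in\mathbb R^p}\Big\{\frac1{2n}\sum_{i=1}^n(R_i-X_i^\top y)^2+\lambda\|y\|_1\Big\}.$$
The estimator is $\hat\beta_{\rm ptl}=\hat B\hat w+\hat\delta$. Our results hold for every choice of minimizers.

## 3. STATISTICAL PROPERTIES

### *3.1. Statistical Consistency*

Put $m=p\wedge n$ and
$$a_n^2=\sum_{k=1}^K\frac{s_{\max}\log p}{n_k},\qquad b_n^2=\frac{K+\log m}{n},\qquad \rho_n^2=\frac{\log p}{n},\qquad r_n=a_n+\Big(\frac Kn\Big)^{1/2}+\rho_n .$$
Note that $a_n+b_n\le r_n$. The conditions of Lin et al. (2024) are as follows.

- **(C1)** (Source estimators) For each $k$, $\|\hat\beta^{(k)}-\beta^{(k)}\|^2\le C_ks_{\max}\log p/n_k$ with probability at least $1-2p^{-C_k'}$, where $C_k,C_k'$ are positive constants.
- **(C2)** (Growth rates) $a_n=o(1)$, $s_\delta\rho_n^2=o(1)$, $K=o(m)$ and $h=O(1)$.
- **(C3)** (Tails) $\|X_i\|_{\psi_2}$ and $\|\varepsilon_i\|_{\psi_2}$ are at most a constant $C_{\psi_2}$.
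- **(C4)** (Eigenvalues) The eigenvalues of $\Sigma$ and $B^\top B$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$.

As in the original, $\theta$ ranges over the parameters that satisfy these conditions, and constants are uniform. In particular, $\max_kC_k\le C_0$ for a constant $C_0$. Condition (C1) enters only through the union bound
$$\pi_n:=\sup_\theta P\big(\|\hat B-B\|_{\rm op}^2>C_0a_n^2\big)\le2\sum_{k=1}^Kp^{-C_k'}. \tag{3.1}$$

**Theorem 1.** *Under (C1)–(C4) there is a constant $C_\lambda$ such that the following holds for all large $n$. For each $\theta\in\Theta(s,h)$, with probability at least $1-\pi_n-4/m$,*
$$\|\hat\beta_{\rm ptl}-\beta\|^2\lesssim a_n^2+b_n^2+\big(s_\delta\lambda^2\wedge h\lambda\wedge h^2\big)\qquad\text{for all }\lambda\ge C_\lambda r_n .$$
*The assumptions $s_\delta\rho_n^2=o(1)$ and $\lambda_{\max}(B^\top B)\le C_{\max}$ may be omitted.*

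Appendix B gives the proof. Since $1\le K=o(m)$, we have $m\to\infty$. The main theorem of Lin et al. (2024) follows at once, with $C_1=(c\wedge1)/2$.

**Corollary 1.** *Assume (C1)–(C4) and $\lambda\ge C_\lambda r_n$. Suppose that* (i) $\lambda\lesssim r_n$ *and* (ii) $\pi_n=O(m^{-c})$ *for some $c>0$. Then, for some $C_1>0$ and all large $n$,*
$$\inf_{\theta\in\Theta(s,h)}P\bigg(\|\hat\beta_{\rm ptl}-\beta\|^2\lesssim\sum_{k=1}^K\frac{s_{\max}\log p}{n_k}+\frac{K+\log(p\wedge n)}n+s_\delta r_n^2\wedge hr_n\wedge h^2\bigg)\ge1-e^{-C_1\log(p\wedge n)}. \tag{3.2}$$

### *3.2. Two Conventions in the Original Statement*

Items (i) and (ii) are not printed in the original statement, but its proof uses both. Step 3 in the proof of Lemma 5 there sets $\lambda$ equal to a constant multiple of $r_n$, which gives (i). Step 1.1 in the proof of Lemma 4 there takes the sum of the $K$ source failure probabilities to be at most $p^{-c_1}$, which gives (ii).

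By (3.1), item (ii) is automatic for fixed $K$. It also holds for every $K$ allowed by (C2) when $\min_kC_k'\ge1+c$. The next result, proved in Appendix C, shows that no proof can do without these conventions.

**Proposition 1.** *Corollary 1 becomes false if either* (i) *or* (ii) *is deleted.*

## 4. CONCLUDING REMARKS

The PTL upper bound follows from one covariance lemma, one normal equation and one LASSO inequality. The minimax lower bound of Lin et al. (2024) is a separate result, which we neither use nor revisit. Restricted strong convexity can be avoided because of the assumption $h=O(1)$ in (C2). If $h$ were allowed to diverge, our argument would need a penalty of order at least $h\rho_n$, and restricted eigenvalue methods would again be useful.

## Appendix A. A Useful Lemma for Theorem 1

Identify $\mathbb R^p$ with the first $p$ coordinates of $\mathbb R^{p+1}$, whose standard basis is $e_1,\dots,e_{p+1}$. Set
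$$\xi_i=(X_i^\top,\varepsilon_i)^\top,\qquad\hat\Gamma=\frac1n\sum_{i=1}^n\xi_i\xi_i^\top,\qquad\Gamma=E\hat\Gamma=\operatorname{diag}(\Sigma,\sigma^2),\qquad D=\hat\Gamma-\Gamma .$$
By (C3), $\|\xi_i\|_{\psi_2}\le2C_{\psi_2}$ and $\|\Gamma\|_{\rm op}\lesssim1$.

We use Bernstein's inequality in the following form (Vershynin, 2018, Lemma 2.7.6 and Corollary 2.8.3, after centering). There is an absolute constant $C$ such that, for i.i.d. variables with $\|U_i\|_{\psi_2}\le\kappa$ and any $\tau>0$,
$$P\bigg(\Big|\frac1n\sum_{i=1}^nU_i^2-EU_1^2\Big|>C\kappa^2\Big(\sqrt{\frac\tau n}+\frac\tau n\Big)\bigg)\le2e^{-\tau}. \tag{A.1}$$

**Lemma 1.** *Let $V\subset\mathbb R^{p+1}$ be a fixed subspace of dimension at most $d$. Let $t>0$ and $\eta=\{(d+t)/n\}^{1/2}$. With probability at least $1-2e^{-t}$,*
$$|x^\top Dy|\lesssim(\eta+\eta^2)\|x\|\|y\|\qquad\text{for all }x,y\in V .$$

*Proof.* Let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere of $V$. It is a $1/4$-net, and comparing volumes gives $|\mathcal N|\le9^d$. Let $S$ be the maximum of $|x^\top Dy|$ over unit vectors of $V$. Since $D$ is symmetric, $S=|x^\top Dx|$ for some unit $x\in V$. Choose $y\in\mathcal N$ with $\|x-y\|\le1/4$. Then
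$$S\le|y^\top Dy|+|(x-y)^\top D(x+y)|\le|y^\top Dy|+S/2 .$$
Hence $S\le2\max_{y\in\mathcal N}|y^\top Dy|$. Apply (A.1) with $U_i=y^\top\xi_i$ and $\tau=t+d\log9$, and take a union bound over $\mathcal N$. ∎

## Appendix B. Proof of Theorem 1

*Step 1 (The good event).* Condition on source data for which $\|\hat B-B\|_{\rm op}^2\le C_0a_n^2$. This excludes probability at most $\pi_n$ and leaves the law of the target sample unchanged. Let $V$ be the span of $Bw$, $\delta$, $e_{p+1}$ and the columns of $\hat B$, so that $\dim V\le K+3$.

Apply Lemma 1 to $V$ with $t=\log m$, and to each of the at most $p^2$ coordinate planes with $t=3\log p$. Since $b_n=o(1)$, with conditional probability at least $1-4/m$ we have
$$|x^\top Dy|\lesssim b_n\|x\|\|y\|\quad(x,y\in V),\qquad\qquad\|D\|_{\max}\lesssim\rho_n+\rho_n^2 . \tag{B.1}$$
The rest of the proof is deterministic.

*Step 2 (Least squares).* Write
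$$u=\hat B\hat w-Bw=z+g,\qquad z=\hat B(\hat w-w),\qquad g=(\hat B-B)w .$$
These vectors lie in $V$, and $\|g\|\lesssim a_n$. The smallest singular value of $\hat B$ is at least $C_{\min}^{1/2}-o(1)$, so $\|\hat w-w\|\lesssim\|z\|$.

Since $R_i=\xi_i^\top(\delta+e_{p+1}-u)$, the normal equations give $z^\top\hat\Gamma(\delta+e_{p+1}-u)=0$. Substitute $\hat\Gamma=\Gamma+D$, and use $z^\top\Gamma e_{p+1}=0$ and $B^\top\Sigma\delta=0$. This yields
$$z^\top\Sigma z=(\hat w-w)^\top(\hat B-B)^\top\Sigma\delta-z^\top\Sigma g+z^\top D(\delta+e_{p+1}-u).$$
By (C4), (B.1) and $\|\delta\|\le h\lesssim1$, it follows that
$$\|z\|^2\lesssim a_n\|z\|+b_n\|z\|(1+\|z\|).$$
As $b_n=o(1)$, we get $\|z\|\lesssim a_n+b_n$. Therefore
$$\|u\|\lesssim a_n+b_n . \tag{B.2}$$

*Step 3 (LASSO).* Suppose first that $\rho_n\le1$. Let $\gamma=n^{-1}\sum_iX_i(R_i-X_i^\top\delta)$, so that $\gamma_j=e_j^\top\hat\Gamma(e_{p+1}-u)$ for $j\le p$. Since $\Gamma_{j,p+1}=0$, the Cauchy–Schwarz inequality, (B.1) and (B.2) give
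$$|\gamma_j|\le\|D\|_{\max}+\big(\hat\Gamma_{jj}\;u^\top\hat\Gamma u\big)^{1/2}\lesssim\rho_n+\|u\|\lesssim r_n .$$
Because $h\lesssim1$, we can fix $C_\lambda$ so that every $\lambda\ge C_\lambda r_n$ satisfies
$$\lambda\ge2\|\gamma\|_\infty\qquad\text{and}\qquad\lambda\ge4h\|D\|_{\max}.$$

Put $v=\hat\delta-\delta$ and $M=h\wedge(s_\delta^{1/2}\|v\|)$. Comparing the LASSO objective at $\hat\delta$ and at $\delta$ gives
$$v^\top\hat\Gamma v\le2\gamma^\top v+2\lambda(\|\delta\|_1-\|\delta+v\|_1).$$
Bound $2\gamma^\top v$ by $\lambda\|v\|_1$ and add $\lambda\|v\|_1$ to both sides. Then
$$v^\top\hat\Gamma v+\lambda\|v\|_1\le2\lambda\sum_j\big(|v_j|+|\delta_j|-|\delta_j+v_j|\big)\le4\lambda\sum_j\big(|v_j|\wedge|\delta_j|\big)\le4\lambda M. \tag{B.3}$$
In particular $\|v\|\le\|v\|_1\le4h$, so $\|D\|_{\max}\|v\|_1\le\lambda$. Consequently,
$$C_{\min}\|v\|^2\le v^\top\Gamma v\le v^\top\hat\Gamma v+\|D\|_{\max}\|v\|_1^2\le v^\top\hat\Gamma v+\lambda\|v\|_1\le4\lambda M .$$

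Suppose now that $\rho_n>1$, which (C2) permits for large $n$ only if $s_\delta=0$. Cauchy–Schwarz applied to all of $\gamma_j$ gives $|\gamma_j|\lesssim\hat\Gamma_{jj}^{1/2}\|e_{p+1}-u\|\lesssim\rho_n$, so (B.3) again holds for large $C_\lambda$. Here $h\lesssim1\lesssim\lambda$, and so $\|v\|^2\le\|v\|_1^2\le16hM\lesssim\lambda M$.

In both cases $\|v\|^2\lesssim\lambda M$ and $\|v\|\le4h$. By the definition of $M$,
$$\|v\|^2\lesssim s_\delta\lambda^2\wedge h\lambda\wedge h^2 .$$
Since $\hat\beta_{\rm ptl}-\beta=u+v$, this bound and (B.2) prove the theorem. Neither $s_\delta\rho_n^2=o(1)$ nor an upper bound on $B^\top B$ was needed. ∎

## Appendix C. Proof of Proposition 1

In both examples $C_w=1$, and all covariates and the target noise are standard Gaussian. The sources are noiseless with $n_k\ge p$, so least squares recovers each $\beta^{(k)}$ exactly. Comparing the LASSO objective at $\hat\delta$ and at $0$ gives
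$$\lambda\|\hat\delta\|_1\le\frac1{2n}\sum_iR_i^2\le\frac1{2n}\sum_iY_i^2=O_p(1). \tag{C.1}$$

*Deleting* (i). Take $K=1$, $p=n_1=n$, $\hat B=B=e_1$, $w=1$, $\delta=e_2$ and $s_{\max}=s_\delta=h=1$. Then (C1)–(C4) hold and $\pi_n=0$. With $\lambda=n$, (C.1) shows that the second coordinate of $\hat\beta_{\rm ptl}$ is $o_p(1)$, whereas $\beta_2=1$. The bound in (3.2) is $O(\log n/n)$, so (3.2) fails.

*Deleting* (ii). Let $K\to\infty$, and take
$$n=K^4,\quad p=K^8,\quad n_k=K^{13},\quad s_{\max}=K^7,\quad s_\delta=1,\quad h=0,\quad\lambda=C_\lambda r_n .$$
Split the coordinates into $K$ blocks of size $K^7$. Let $\beta^{(k)}$ equal $K^{-7/2}$ on block $k$ and zero elsewhere, and let $w_k=K^{-1/2}$. Then $B^\top B=I_K$, and every entry of $\beta$ equals $K^{-4}$.

Independently for each $k$, let $\hat\beta^{(k)}$ be the first standard basis vector of block $k$ with probability $1/K$, and the exact least squares solution otherwise. Conditions (C1)–(C4) hold with $C_k'=1/8$, and the bound in (3.2) is $O(K^{-3})$.

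With probability at least $1-e^{-1}$, some source returns the basis vector. On its block, $\hat B\hat w$ has at most one nonzero entry. Since $\lambda\gtrsim K^{-3/2}$, (C.1) gives $\|\hat\delta\|_1=O_p(K^{3/2})$. On this event,
$$\|\hat\beta_{\rm ptl}-\beta\|^2\ge(K^7-1)K^{-8}-2K^{-4}\|\hat\delta\|_1=K^{-1}-O_p(K^{-5/2}),$$
so (3.2) fails again. ∎
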